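\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\as}{\alpha_{\rm s}}
\newcommand{\ag}{\alpha_{\rm GD}}
\newcommand{\ns}{n_{\rm s}}
\newcommand{\sq}{\mathsf{q}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\ep}{\varepsilon}

\title{The replica number as the probability of a unique solution\\ in the Ising perceptron above capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weight space of the Ising perceptron with $N$ weights, $M$ Gaussian patterns and zero margin is determined conditionally on the exponentially rare event that the patterns are separable, when $M/N$ tends to a ratio $\alpha$ above the capacity $\as=0.833\ldots$. For $\as<\alpha<\ag=1.245\ldots$, let $n\in(0,1)$ be the replica number at which the replica symmetric entropy vanishes, and let $q$ be the corresponding overlap. We prove that the number of solutions converges, without any rescaling, to the Sibuya law with generating function $1-(1-x)^n$. Thus $n$ is the limiting probability that the solution is unique, and it is also the tail exponent of the limiting number of solutions. All overlaps between distinct solutions converge to $q$, so the solutions form an asymptotically regular simplex. We also find the limiting probability that one more pattern can be stored. For $\alpha\ge\ag$, the solution is unique with conditional probability tending to one. The proofs use no numerical hypotheses.
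\end{abstract}

\section{Introduction}

The replica method describes a disordered system through
\[
\phi(n)=\frac1N\log \E Z^n ,
\]
where $Z$ is the partition function and $N$ is the size of the system. Typical samples correspond to $n\to0$, and positive $n$ selects exponentially rare ones. In systems that freeze, the method singles out the non-integer $n$ at which the entropy $\phi'(n)$ vanishes. This number enters as a parameter of an analytic continuation. We show that in the Ising perceptron it is a directly observable probability.

For this model, $Z$ counts the binary weight vectors that store $M\approx\alpha N$ random patterns \cite{GD}. The capacity predicted by Krauth and M\'ezard is $\as=0.833\ldots$ \cite{KM}. Obuchi and Kabashima \cite{OK} used finite $n$ to study the rare samples that remain separable above $\as$; see also \cite{WE}. They predicted that the exponent of the probability of separability is the replica symmetric (RS) value of $\phi$ at its zero-entropy point $\ns(\alpha)$. This prediction applies until $\ns$ reaches $1$ at $\ag=1.245\ldots$, the threshold of perfect learning \cite{Gy}. They inferred that the dominant separable samples change their nature at $\ag$.

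The function $\phi$ cannot say what this change is. The entropy is zero on both sides of $\ag$, which is compatible with $Z=1$, with $Z\approx N$ and with $Z\approx e^{\sqrt N}$. We resolve the weight space down to single solutions. For Gaussian patterns, zero margin and $\as<\alpha<\ag$, we prove that
\begin{equation}\label{sibuya}
\P(Z=k\mid Z>0)\longrightarrow \frac nk\prod_{j=1}^{k-1}\Big(1-\frac nj\Big)\qquad(k\ge1),
\end{equation}
with $n=\ns(\alpha)$, and that the solutions are asymptotically equidistant. The limit is the Sibuya law \cite{Si}. It gives mass $n$ to $k=1$, and its tail decays like $k^{-n}$. For $\alpha\ge\ag$, we prove that the conditional probability of $Z=1$ tends to one.

Most rigorous work concerns typical samples. The capacity was obtained by Ding and Sun \cite{DS} and Huang \cite{Hu} under numerical conditions, for which Shmalo \cite{Sh} gives a computer-assisted verification. A variational formula for the free energy at positive temperature appears in \cite{OA}, and related bounds appear in \cite{CCGM}. The teacher--student problem, which corresponds to $n=1$, was solved at the exponential scale in \cite{BKMMZ}. Gong and Li \cite{GL} proved that typical solutions are isolated, extending results for the symmetric perceptron \cite{PX,ALS}. For that symmetric model, $Z/\E Z$ has a lognormal limit below capacity \cite{ALS}. None of these works determines the law of $Z$, or the overlaps, conditionally on separability above capacity.

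The central step of our proof is the Gaussian divergence theorem on the set of samples with $Z\ge k$. It gives $k\,\P(Z=k)\approx n\,\P(Z\ge k)$, which characterizes \eqref{sibuya}. The argument is related in spirit to stochastic stability \cite{AC,GG}, but it applies to the unperturbed model and to every sequence $M/N\to\alpha$. As an input it needs the exponent predicted in \cite{OK}, together with a tilted version of the upper bound. We know of no published proof of these, so we include proofs.

Section 2 fixes the model, and section 3 gives the RS formulas and the two exponential bounds. The main theorem is stated in section 4 and proved in section 5. Section 6 is a summary. The exponential bounds are derived in the appendices.

\section{Model definition}

Weights are normalized as unit vectors $\sigma\in\{\pm N^{-1/2}\}^N$. After multiplication by their labels, the patterns are independent standard Gaussian vectors $g_1,g_2,\ldots\in\R^N$. The first $M$ are the rows of a matrix $G$. The \emph{stabilities} of $\sigma$ are the numbers $g_\mu\cdot\sigma$, and
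\[
\Sol=\Sol_M=\{\sigma:\ g_\mu\cdot\sigma\ge0\text{ for all }\mu\le M\},\qquad Z=|\Sol|,\qquad p_M=\P(Z>0).
\]
We write $\P_M$ and $\E_M$ for probability and expectation conditioned on $\Sol_M\ne\emptyset$. A given solution survives a new pattern with probability $1/2$, so
\begin{equation}\label{half}
p_M/2\le p_{M+1}\le p_M .
\end{equation}
Limits are taken as $N\to\infty$ along an arbitrary sequence with $M/N\to\alpha$. A limit proved for $M$ therefore also holds for $M\pm L$ with $L$ fixed.

The standard normal density and measure are both denoted by $\gamma$, and $\Phi$ is the distribution function. The letters $W,W'$ denote independent standard normal variables. Positive constants $c,C$ do not depend on $N$.

\section{Formalism}

\subsection{RS solution and the zero-entropy condition}

Define
\begin{gather*}
\ell=\gamma/\Phi,\qquad \kappa=-\ell',\qquad K=-\log\Phi-\ell^2/2,\\
V(x)=1-\tanh^2x,\qquad H(x)=\log(2\cosh x)-x\tanh x .
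\end{gather*}
Fix $n\in[0,1]$ and $r>0$; the parameter $r$ is the $\widehat q$ of \cite{OK}. Let $h$ have density proportional to $\cosh^n(h)\,e^{-h^2/2r}$, and put
\[
q=\E\tanh^2h,\qquad v=1-q,\qquad \chi=v+nq .
\]
For fixed $n$, $q$ is strictly increasing in $r$, because likelihood ratios are monotone in $h^2$. Let $z$ have density proportional to $\Phi^n(z/\sqrt v)\,e^{-z^2/2q}$, and put $y=z/\sqrt v$. Integration by parts and the identity $\kappa(y)=\ell(y)(\ell(y)+y)$ give
\begin{equation}\label{ibp}
\E[h\tanh h]=\chi r,\qquad \E\kappa(y)=\chi\,\E\ell(y)^2 .
\end{equation}
The RS generating function is $\phi=\phi_0+\alpha\log\Lambda$, where
\begin{equation}\label{phi}
\phi_0=\log\E\big(2\cosh\sqrt r\,W\big)^n-\frac{n\chi r}2,\qquad \Lambda=\E\,\Phi^n\big(\sqrt{q/v}\,W\big).
\end{equation}
From now on $\phi$ denotes this quantity. Whatever the values of $q$ and $r$, it equals $0$ at $n=0$ and $(1-\alpha)\log2$ at $n=1$.

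We call $(n,r,\alpha)$ a \emph{zero-entropy saddle point} if
\begin{equation}\label{saddle}
rv=\alpha\,\E\ell(y)^2\qquad\text{and}\qquad s:=\E H(h)-\alpha\,\E K(y)=0 .
\end{equation}
The first equation and the definition of $q$ are the RS saddle point equations. Under them, \eqref{ibp} shows that $s=\partial\phi/\partial n$ at fixed $q$ and $r$.

\subsection{Bounds on the generating function and the rate function}

\begin{proposition}\label{upper}
Let $0<n\le1$, $r>0$ and $\alpha>0$. Let $U\ge0$ be bounded and upper semicontinuous, and put $Z_U=\sum_\sigma\prod_{\mu\le M}U(g_\mu\cdot\sigma)$. Then
\[
\limsup\frac1N\log\E Z_U^n\le\phi_0+\alpha\log\E_W\big[\E_{W'}U(\sqrt q\,W+\sqrt v\,W')\big]^n .
\]
In particular, $\limsup N^{-1}\log p_M\le\phi$.
\end{proposition}

\begin{proposition}\label{lower}
If $(n,r,\alpha)$ is a zero-entropy saddle point with $0\le n\le1$, then $\liminf N^{-1}\log p_M\ge\phi$. Moreover, $\phi<0$ if $n>0$.
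\end{proposition}

Proposition \ref{upper} is proved in appendix A, and Proposition \ref{lower} in appendices B and C.

\section{Weight space for $\alpha>\as$ and the transition at $\ag$}

\begin{theorem}
Consider the model of section 2, with $M/N\to\alpha$.
\begin{enumerate}
\item[(i)] Zero-entropy saddle points with $n=0$ exist, and all have the same ratio $\as$. Those with $n=1$ exist, and all have the same ratio $\ag>\as$. Each $\alpha\in(\as,\ag)$ has exactly one zero-entropy saddle point. Its replica number $\ns(\alpha)$ lies in $(0,1)$, is continuous in $\alpha$, and tends to $0$ at $\as$ and to $1$ at $\ag$.
\item[(ii)] Let $\as<\alpha<\ag$, and let $n,q,\Lambda$ belong to this saddle point. Then \eqref{sibuya} holds for every $k\ge1$. For every $\ep>0$,
\[
\P_M\big(|\sigma\cdot\tau-q|\le\ep\text{ for all distinct }\sigma,\tau\in\Sol\big)\to1 .
\]
Furthermore, $p_{M+1}/p_M\to\Lambda$.
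\item[(iii)] Let $\alpha\ge\ag$. Then $\P_M(Z=1)\to1$ and $p_{M+1}/p_M\to1/2$.
\end{enumerate}
\end{theorem}

At $n=0$ and $n=1$, the equations \eqref{saddle} are those of \cite{KM} and \cite{Gy}. Their numerical solutions give $\as=0.833\ldots$ and $\ag=1.245\ldots$; these decimals are not used below. The masses in \eqref{sibuya} sum to one, so the convergence holds in total variation.

\section{Proof of the theorem}

Until section 5.5 we work in one of two settings:
\begin{itemize}
\item $(n,r,\alpha)$ is a zero-entropy saddle point with $0<n<1$;
\item $n=1$, $(1,r,\alpha_1)$ is a zero-entropy saddle point, and $\alpha\ge\alpha_1$.
\end{itemize}
In both settings, the two propositions and \eqref{half} give
\begin{equation}\label{rate}
N^{-1}\log p_M\to\phi<0 .
\end{equation}

\subsection{One-pattern estimates and isolation}

Let $T$ be a nonempty finite set of unit vectors and let $g$ be standard Gaussian. Order the numbers $g\cdot\tau$, $\tau\in T$, as $X_1\ge X_2\ge\cdots$, with $X_j=-\infty$ for $j>|T|$. Put
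\[
\rho_k(t)=\sum_{\sigma\in T}\P\big(g\cdot\tau>t\text{ for fewer than $k$ elements }\tau\in T\ \big|\ g\cdot\sigma=t\big).
\]
Then $\int_I\rho_k\,d\gamma=\E\,\#\{j\le k:X_j\in I\}$. Given $g\cdot\sigma=t$, we have $g\cdot\tau-t=g^\perp\cdot\tau-(1-\sigma\cdot\tau)t$, where $g^\perp$ is the component orthogonal to $\sigma$. Hence $\rho_k$ is nondecreasing. For $k=1$ this observation is in \cite{CCK}. It follows that
\begin{align}
\P(X_1\ge-\ep)&\le2\Phi(\ep)\,\P(X_1\ge0)&&(\ep\ge0),\label{shift}\\
\rho_k(t)&\le k\,\P(X_k\le2)/\gamma([1,2])&&(t\le1).\label{dens}
\end{align}

The next lemma is a conditional counterpart of the freezing theorem of \cite{GL}, with a different proof.

\begin{lemma}\label{isol}
There is $\delta>0$ such that $\P_M(\sigma\cdot\tau>1-\delta\text{ for some distinct }\sigma,\tau\in\Sol)\to0$.
\end{lemma}

\begin{proof}
Fix a set $D$ of $d$ coordinates, $1\le d\le N/2$, and fix the restriction $\sigma_D$. For a pattern $g$, let $a=g_D\cdot\sigma_D\sim N(0,d/N)$. Consider two constraints on the remaining coordinates $\sigma'$: type $0$ is $g_{D^c}\cdot\sigma'\ge-a$, and type $1$ is $g_{D^c}\cdot\sigma'\ge|a|$. Give each pattern type $1$ independently with probability $\theta$, and let $P_\theta$ be the probability that some $\sigma'$ satisfies all $M$ constraints. Then $P_0\le p_M$. Also, $P_1$ is the probability that $(\sigma_D,\sigma')$ and $(-\sigma_D,\sigma')$ are both solutions for some $\sigma'$.

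Condition on all constraints but one, and suppose that the set $T$ of vectors $\sigma'$ satisfying them is nonempty. Let $F$ be the distribution function of $\max_{\sigma'\in T}g_{D^c}\cdot\sigma'$. The last constraint removes all of $T$ with probability $F_0=\E F(-a)$ or $F_1=\E F(|a|)$, according to its type. The maximum is $1$-Lipschitz in $g$, and $F(0)\le1/2$. Gaussian isoperimetry and the log-concavity of $\Phi$ therefore give $F(-b)\le2\Phi(-b)F(0)$ for $b\ge0$. Since $F(0)\le F_1$,
\[
F_1-F_0=\tfrac12\E[F(|a|)-F(-|a|)]\ge\tfrac12F_1\big(1-2\E\Phi(-|a|)\big)\ge c\sqrt{d/N}\,F_1 .
\]
Apply subadditivity of entropy for product measures \cite{BLM} to the indicator of satisfiability, and use $-(1-x)\log(1-x)\le x$. This gives $P_\theta\log(1/P_\theta)\le M\,\E[F_1;T\neq\emptyset]$. Consequently
\[
-\frac{dP_\theta}{d\theta}=M\,\E[F_1-F_0;T\ne\emptyset]\ge c\sqrt{d/N}\,P_\theta\log(1/P_\theta).
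\]
Integrating and using \eqref{rate}, we get $P_1\le p_M^{1+c\sqrt{d/N}}\le p_Me^{-c'\sqrt{dN}}$. For small $\delta$, the sum $\sum_{1\le d\le\delta N}\binom Nd2^de^{-c'\sqrt{dN}}$ tends to zero.
\end{proof}

\subsection{Stabilities and the Hebb vector}

Draw $z$ as in section 3.1, and then draw $z+\sqrt v\,W$ conditioned to be nonnegative. The resulting law $\pi$ has density
\begin{equation}\label{pi}
\pi(x)=\frac{\gamma(x)}\Lambda\,\E\,\Phi^{n-1}\big(qx/\sqrt v+\sqrt q\,W\big),\qquad x\ge0 .
\end{equation}
We have $\pi(0)=\E\ell(y)/\sqrt v$, and integration by parts gives $\E z=nq\pi(0)$. The mean of $\pi$ is therefore $\E[z+\sqrt v\,\ell(y)]=\chi\pi(0)$.

Let $\bar g=M^{-1}\sum_\mu g_\mu$ be the Hebb vector, so that $\bar g\cdot\sigma$ is the mean stability of $\sigma$. Put $\eta=M|\bar g|^2/N-1$.

\begin{lemma}\label{profile}
In $\P_M$-probability, uniformly over $\sigma\in\Sol$, the empirical law of the stabilities converges weakly to $\pi$ and $\bar g\cdot\sigma\to\chi\pi(0)$. Moreover,
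\[
\E_M|\eta-\eta_*|\to0,\qquad \eta_*=n\alpha\chi\pi(0)^2 .
\]
\end{lemma}

\begin{proof}
Apply Proposition \ref{upper} to $U=\one_{[t,\infty)}e^{bf}$, with $f$ bounded and continuous. The bound is a $C^1$ function of $(t,b)$. At the origin its value is $\phi$, and its partial derivatives are $-n\alpha\pi(0)$ and $n\alpha\int f\,d\pi$. Taking $b=0$ gives
\begin{equation}\label{margin}
\limsup N^{-1}\log\P(\text{some $\sigma$ has all stabilities}\ge t)\le\phi-n\alpha\pi(0)t+o(t).
\end{equation}

Suppose that $\sigma$ has all stabilities at least $-t_0$, and that its empirical average of $f$ exceeds $\int f\,d\pi+\ep$. Then $Z_U\ge\exp(bM(\int f\,d\pi+\ep))$ for $t=-t_0$ and $b>0$. Choose first $b$ and then $t_0>0$ small. Markov's inequality for $Z_U^n$ shows that such a $\sigma$ exists with probability at most $e^{N(\phi-c)}$.

For large $C$, $\P(\|G\|>C\sqrt N)\le e^{N(\phi-1)}$. Outside this event all empirical second moments of stabilities are bounded. By truncation, the preceding estimate thus extends to $f(x)=\pm x$. Together with \eqref{rate}, this proves the first assertion.

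Let $G_a$ have rows $g_\mu+a\bar g$. The vector $\sqrt M\bar g$ is standard Gaussian and independent of the centered rows. Hence the law of $G_a$ has density $(1+a)^{-N}e^{N\theta(1+\eta)}$ with respect to that of $G$, where $\theta=(1-(1+a)^{-2})/2=a+O(a^2)$.

A solution $\sigma$ for $G_a$ satisfies $g_\mu\cdot\sigma\ge-a\,\bar g\cdot\sigma$ for all $\mu$. Fix $\ep$ and let $|a|$ be small. Outside the exceptional events above, this lower bound exceeds $-t_0$. It follows that $|\bar g\cdot\sigma-\chi\pi(0)|\le\ep$, so all stabilities are at least $-a\chi\pi(0)-|a|\ep$. By \eqref{rate} and \eqref{margin},
\[
\limsup N^{-1}\log\E_Me^{N\theta\eta}\le\theta\eta_*+o(\theta)\qquad(\theta\to0).
\]
Both signs of $\theta$ are allowed, so Chernoff's bound gives the second assertion.
\end{proof}

Call a set of unit vectors \emph{regular} if
\begin{itemize}
\item its distinct elements satisfy $|\sigma\cdot\tau|\le1-\delta$, and
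\item every subset whose pairwise overlaps are all below $\delta$ has at most $C_0$ elements.
\end{itemize}
For suitable constants $\delta$ and $C_0$, the set $\Sol$ is regular with $\P_M$-probability tending to one. Indeed, by Lemma \ref{profile} all solutions have a component at least $c$ along $\bar g/|\bar g|$. Any $j$ of them thus satisfy $|\sigma_1+\cdots+\sigma_j|\ge cj$. For $\delta\le c^2/2$, this gives the second property and the lower bound on overlaps. Lemma \ref{isol} gives the upper bound.

\subsection{The number of solutions}

We first show that conditioning one stability of a solution to vanish does not bias the solution set. In this subsection $T=\Sol_{M-1}$ and $g=g_M$. Inner conditional expectations are over $g$ alone.

\begin{lemma}\label{boundary}
Fix $k\ge1$. For any function $F(\sigma,\Sol)$ bounded uniformly in $N$,
\[
\gamma(0)\,\E\sum_{\sigma\in T}\E\big[F(\sigma,\Sol)\one_{Z=k}\mid g\cdot\sigma=0\big]
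=\pi(0)\,\E\Big[\sum_{\sigma\in\Sol}F(\sigma,\Sol);Z=k\Big]+o(p_M).
\]
\end{lemma}

\begin{proof}
Assume $|F|\le1$. For $t\in[0,1]$, let $B(t)$ be the left side with both occurrences of $0$ replaced by $t$. By exchangeability of the patterns and Lemma \ref{profile},
\[
\int_0^\ep B(t)\,dt=\pi([0,\ep])\,\E\Big[\sum_{\sigma\in\Sol}F;Z=k\Big]+o(p_M).
\]
It therefore suffices to show that $\limsup_N\sup_{t\le\ep}|B(t)-B(0)|/p_M\to0$ as $\ep\to0$.

For each $T$, the sum over $\sigma$ is at most $\rho_k(t)$ in absolute value. By \eqref{half} and \eqref{dens}, irregular sets $T$ contribute $o(p_M)$.

If $T$ is regular and $|T|>kJ$, split it into $k$ parts of size at least $J$. Slepian's inequality gives
\[
\P(X_k\le2)\le k\,\P\Big(\sqrt{1-\delta}\,W+\sqrt\delta\max_{i\le J}W_i\le2\Big),
\]
with independent standard normal $W_i$. This tends to zero as $J\to\infty$. By \eqref{dens}, such sets contribute $o_J(1)p_M$, uniformly in $t$.

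If $T$ is regular and $|T|\le kJ$, couple the conditionings by $g=t\sigma+g^\perp$. Each $g^\perp\cdot\tau$ with $\tau\ne\sigma$ has variance at least $\delta$. The solution sets at $t$ and at $0$ therefore differ with probability at most $kJt/\sqrt\delta$. Let $\ep\to0$ and then $J\to\infty$.
\end{proof}

Let $\mathcal C\subset\R^{M\times N}$ be a finite union of polyhedral cones, with inward normal $\nu$, and let $\mathcal X$ be an affine vector field. The Gaussian divergence theorem reads
\begin{equation}\label{div}
\E\big[\langle G,\mathcal X\rangle-\operatorname{div}\mathcal X;\ G\in\mathcal C\big]=\int_{\partial\mathcal C}\langle\mathcal X,\nu\rangle ,
\end{equation}
where surface measure is weighted by the Gaussian density.

Take $\mathcal C=\{Z\ge k\}$, and let every row of $\mathcal X$ equal $\bar g$. Then $\langle G,\mathcal X\rangle-\operatorname{div}\mathcal X=N\eta$. At almost every boundary point there are exactly $k$ solutions, and exactly one of them, $\sigma$, has a zero stability $g_\mu\cdot\sigma$. The vector $-\sigma$ defines the same hyperplane, but it violates the other constraints. The normal $\nu$ has row $\mu$ equal to $\sigma$ and all other rows zero. By exchangeability,
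\[
N\,\E[\eta;Z\ge k]=M\gamma(0)\,\E\sum_{\sigma\in T}\Big(\frac1M\sum_{\mu<M}g_\mu\cdot\sigma\Big)\P(Z=k\mid g\cdot\sigma=0).
\]
By Lemma \ref{profile} for $M-1$ patterns, the factor in parentheses may be replaced by $\chi\pi(0)$. This changes the expectation by $o(p_M)$, because the sum of the probabilities is bounded by \eqref{dens} and the norm of the pattern matrix has Gaussian tails. Lemmas \ref{profile} and \ref{boundary} now give
\[
\eta_*\,\P_M(Z\ge k)=\alpha\chi\pi(0)^2\,k\,\P_M(Z=k)+o(1).
\]
Inserting the value of $\eta_*$, we obtain
\begin{equation}\label{hazard}
k\,\P_M(Z=k)=n\,\P_M(Z\ge k)+o(1).
\end{equation}
Since $\P_M(Z\ge1)=1$, induction on $k$ proves \eqref{sibuya}. As $n>0$, the product $\prod_j(1-n/j)$ vanishes, so $Z$ is tight under $\P_M$. For $n=1$ we get $\P_M(Z=1)\to1$, and hence $p_{M+1}/p_M\to1/2$.

\subsection{Overlaps and the probability of storing one more pattern}

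Let $0<n<1$. We show that the mean overlap is $q$, and then that no overlap is asymptotically smaller than $q$.

\paragraph{Step 1: the mean overlap.}
Apply \eqref{div} to $\mathcal C=\{\sigma\in\Sol,\ Z\le k\}$, with every row of $\mathcal X$ equal to the fixed vector $\sigma$. There are two kinds of facets. On the first, a stability of $\sigma$ vanishes, $Z\le k$, and $\langle\mathcal X,\nu\rangle=1$. On the second, a stability of another solution $\tau$ vanishes, $Z=k+1$, and $\langle\mathcal X,\nu\rangle=-\sigma\cdot\tau$. Sum over $\sigma$, use Lemmas \ref{profile} and \ref{boundary}, and divide by $M\pi(0)p_M$:
\[
\chi\,\E_M[Z;Z\le k]=\E_M[Z;Z\le k]-\E_M\Big[\sum_{\sigma\ne\tau\in\Sol}\sigma\cdot\tau;\ Z=k+1\Big]+o(1).
\]
The masses $s_j$ in \eqref{sibuya} satisfy $(j+1)s_{j+1}=(j-n)s_j$, whence $(1-n)\sum_{j\le k}js_j=k(k+1)s_{k+1}$. Since $1-\chi=(1-n)q$, it follows that
\begin{equation}\label{mean}
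\E_M\Big[\sum_{\sigma\ne\tau\in\Sol}(\sigma\cdot\tau-q);\ Z=k+1\Big]\to0 .
\end{equation}

\paragraph{Step 2: patterns with a large stability.}
Let $x\ge1$, $I=[x,x+1]$ and $\vartheta(x)=\Lambda\pi(I)/\gamma(I)$. Then
\begin{equation}\label{tail}
1\le\vartheta(x)\le1+C\exp\Big(-\frac{q^2x^2}{2(1-q^2)}\Big).
\end{equation}
To see this, use $0\le\Phi^{n-1}(Y)-1\le\Phi(-Y)/\Phi(Y)$ in \eqref{pi}, where $Y\sim N(m,q)$ and $m\ge qx/\sqrt v$. The event $Y\ge0$ contributes at most $2\Phi(-m/\sqrt{1+q})$. The event $Y<0$ contributes at most $e^{-m^2/2q}\,\E[1/\Phi(\sqrt q\,W)]$, and this expectation is finite because $q<1$.

Fix $L\ge1$ and let $T=\Sol_{M-L}$. For $\sigma\in T$, let $\E^\sigma$ average over the last $L$ patterns, conditioned on the corresponding stabilities of $\sigma$ lying in $I$. For $0\le F(\sigma,\Sol)\le1$, exchangeability and Lemma \ref{profile} give
\begin{equation}\label{master}
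\vartheta(x)^L\,\E_M\Big[\frac1Z\sum_{\sigma\in\Sol}F\Big]=\frac{\Lambda^Lp_{M-L}}{p_M}\,\E_{M-L}\sum_{\sigma\in T}\E^\sigma\Big[\frac FZ\Big]+o(1).
\end{equation}
For $F=1$ the last sum is at least $1$. Letting $x\to\infty$ after $N\to\infty$, we find
\begin{equation}\label{oneside}
\limsup\Lambda^Lp_{M-L}/p_M\le1 .
\end{equation}

The last sum in \eqref{master} is always at most $\gamma(I)^{-L}$. For fixed $x$ we may therefore discard irregular $T$. For regular $T$ we need a bound that is uniform in $x$.

For $A\subset T$ and $\sigma\in A$, let $d_A(\sigma)=\#\{\tau\in A:\sigma\cdot\tau\ge\delta\}$; this counts $\sigma$ itself. The Caro--Wei inequality \cite{AS} says that the sum of $1/(1+\text{degree})$ over a graph is at most its independence number. Thus $\sum_{\sigma\in A}1/d_A(\sigma)\le C_0$. Raising the stabilities of $\sigma$, with the components of the patterns orthogonal to $\sigma$ held fixed, can only increase $d_\Sol(\sigma)$. Replacing $I$ by $[0,1]$ therefore yields
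\begin{equation}\label{unif}
\sum_{\sigma\in T}\E^\sigma[1/Z]\le\sum_{\sigma\in T}\E^\sigma[1/d_\Sol(\sigma)]\le C_0\,\gamma([0,1])^{-L}.
\end{equation}

\paragraph{Step 3: overlaps are positive.}
Let $F$ be the indicator that some $\tau\in\Sol$ has $\sigma\cdot\tau\le x^{-2}$. Suppose that $T$ is regular and $|T|\le J$, and let $x\to\infty$. Under $\E^\sigma$, all $\tau$ with $\sigma\cdot\tau\ge\delta$ survive with probability $1-o_x(1)$. Each $\tau$ with $\sigma\cdot\tau\le x^{-2}$ survives with probability at most $2^{-L}+o_x(1)$. Hence
\[
\sum_{\sigma\in T}\E^\sigma[F/Z]\le\sum_{\sigma\in T}\frac{\min(1,2^{-L}|T|)}{d_T(\sigma)}+o_x(1)\le C_0\min(1,2^{-L}|T|)+o_x(1).
\]
Insert this and \eqref{oneside} in \eqref{master}, using \eqref{unif} when $|T|>J$. Send $N$, $x$, $J$ and $L$ to infinity, in this order. For every $L$, both $|T|$ and $Z$ have the limit law \eqref{sibuya}. We conclude that
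\begin{equation}\label{pos}
\lim_{\ep\to0}\limsup_N\P_M(\sigma\cdot\tau\le\ep\text{ for some }\sigma,\tau\in\Sol)=0 .
\end{equation}

\paragraph{Step 4: conclusion.}
Take $L=1$ and $F=1$. If $|T|\le J$ and all overlaps in $T$ exceed $\ep$, then $\sum_\sigma\E^\sigma[1/Z]\to1$ uniformly as $x\to\infty$. By \eqref{master}, \eqref{unif}, \eqref{pos} and tightness, $p_M/p_{M-1}\to\Lambda$. Returning to \eqref{master} with $x$ fixed, we get
\[
\E_{M-1}\sum_{\sigma\in T}\E^\sigma\Big[\frac1Z-\frac1{|T|}\Big]\to\vartheta(x)-1 .
\]
All terms are nonnegative. If $T$ contains a pair with overlap at most $q'\in(0,q)$, the sum is at least
\[
|T|^{-2}\,\Phi\big(-q'(x+1)/\sqrt{1-q'^2}\big).
\]
As $x\to\infty$, this Gaussian tail decays more slowly than the error term in \eqref{tail}. By tightness, the probability that such a pair exists tends to zero.

Thus all overlaps are at least $q-o(1)$ in probability. By \eqref{mean} and tightness, they are also at most $q+o(1)$. This proves the conclusions of (ii) at every zero-entropy saddle point with $0<n<1$.

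\subsection{Phase diagram on the $n$--$\alpha$ plane}

Define $\alpha(n,r)$ by the first equation of \eqref{saddle}. Then $s$ is continuous on $[0,1]\times(0,\infty)$ and tends uniformly to $\log2$ as $r\to0$. If $s\ge0$, then \eqref{ibp} and Lemma \ref{elem} in appendix B give
\[
\chi rv=\alpha\,\E\kappa(y)\le2\alpha\,\E K(y)\le2\,\E H(h)\le2v .
\]
Thus $\E[h\tanh h]\le2$, which fails for large $r$, uniformly in $n$. The zero set of $s$ is therefore compact. A continuous function with opposite signs on two opposite sides of a rectangle has a connected set of zeros joining the other two sides. So there is a connected set of zero-entropy saddle points joining $n=0$ to $n=1$.

Consider a zero-entropy saddle point $(n_0,r,\alpha)$ with $n_0\in\{0,1\}$. Keep $r$ fixed and evaluate $\phi$ at another ratio $\alpha'$. At $n_0$, $\phi$ does not depend on $q$. Its one-sided derivative in $n$ there is consequently $(\alpha'-\alpha)\,\E\log\Phi(y)$. Proposition \ref{upper}, with $n$ close to $n_0$, now gives
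\[
\limsup_{M/N\to\alpha'}N^{-1}\log p_M<
\begin{cases}0&\text{if }n_0=0,\ \alpha'>\alpha,\\ (1-\alpha')\log2&\text{if }n_0=1,\ \alpha'<\alpha.\end{cases}
\]
By Proposition \ref{lower}, such an $\alpha'$ has no zero-entropy saddle point with $n=n_0$. Hence $\as$ and $\ag$ are well defined. That proposition and the first moment bound also give $\as\le1<\ag$. Part (iii) now follows from section 5.3.

By connectedness, every $\alpha\in(\as,\ag)$ has a zero-entropy saddle point, necessarily with $0<n<1$. It is unique: $n$ is the limit of $\P_M(Z=1)$, $q$ is the limit of the overlaps, and $(n,q)$ determines $r$.

Conversely, a zero-entropy saddle point with $0<n<1$ has $\alpha>\as$, by \eqref{half} and \eqref{rate}. It has $\alpha<\ag$ by (iii). So $\ns$ is a function on $[\as,\ag]$ with compact graph and endpoint values $0$ and $1$, and it is therefore continuous. This completes the proof. \qed

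\section{Summary}

Between $\as$ and $\ag$, a separable sample has a tight, heavy-tailed number of solutions, all at asymptotically the same mutual distance. From $\ag$ on, it has a single solution with probability tending to one. In both regions, with conditional probability tending to one, every cluster in the sense of \cite{OK} consists of one weight. For the dominant separable samples, the transition is therefore a change in the number of solutions. Its order parameter is
\[
\lim\P(Z\ge2\mid Z>0)=1-\ns(\alpha)\qquad(\as<\alpha<\ag),
\]
which vanishes continuously at $\ag$. This gives a meaning to the coincidence with the threshold of perfect learning discussed in \cite{OK}: $\ag$ is the ratio from which a typical separable sample determines its weights.

The proof uses Gaussian patterns, zero margin and a fixed limiting ratio above $\as$. It does not give the subexponential prefactor of $p_M$.

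\appendix

\section{Derivation of the upper bound}

We adapt Mourrat's contact point method \cite{Mo1} to a finite replica number. For $n=1$ the bound is the first moment, so let $n<1$. By approximation from above, we may assume that $\log U$ and all its derivatives are bounded.

Let $(w_a)_{a\ge1}$ be Poisson--Dirichlet weights with parameter $n$. We use the following consequences of their invariance property \cite[section 2.2]{Pa}. Let $Y_a>0$ be i.i.d.\ and independent of the weights, with $\E Y_1^n<\infty$. Then $\log\sum_aw_aY_a$ has mean $n^{-1}\log\E Y_1^n$, and its variance is bounded in terms of $n$ alone. Two indices drawn with probabilities proportional to $w_aY_a$ differ with averaged probability $n$.

For each $a$, take independent patterns $g^a_\mu$, a standard Gaussian vector $\xi^a$, and Gaussian fields $\mathcal G_p^a$ with covariance $(\sigma\cdot\tau)^p$, for $1\le p\le\log N$. Define
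\begin{align*}
F_k(t,x)&=\frac1N\E\log\sum_{a,\sigma}w_a\prod_{\mu\le k}U(g^a_\mu\cdot\sigma)\,\exp\Big(\sqrt{tN}\,\xi^a\cdot\sigma+N^{3/8}\sum_px_p\mathcal G^a_p(\sigma)\Big),\\
\Omega_k&=\max_{t\ge0,\ x_p\in[0,2]}\Big\{F_k(t,x)-\frac{\chi t}2-\sum_p(x_p-1)^2\Big\}.
\end{align*}
The maximum exists because $F_k\le C+nt/2$ and $\chi>n$. Write $\langle\cdot\rangle_k$ for the Gibbs average over $(a,\sigma)$, and let $R_{12}=\one_{a^1=a^2}\,\sigma^1\cdot\sigma^2$.

We have $\partial_{x_p}F_k=O(N^{-1/4})$. Therefore $n\Omega_M\ge N^{-1}\log\E Z_U^n-o(1)$, and
\[
n\Omega_0=\max_{t\ge0}\Big\{\log\E(2\cosh\sqrt t\,W)^n-\frac{n\chi t}2\Big\}+o(1)=\phi_0+o(1).
\]
For the last equality, let $q(t)$ be the value of $q$ with $r$ replaced by $t$. The expression in braces has derivative $n(1-n)(q-q(t))/2$, so it is maximal at $t=r$.

It remains to show that, for every sequence $k=k_N<M$,
\begin{equation}\label{incr}
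\limsup N(\Omega_{k+1}-\Omega_k)\le n^{-1}\log\E_W\big[\E_{W'}U(\sqrt q\,W+\sqrt v\,W')\big]^n .
\end{equation}
Fix a maximizer $(t,x)$ for $\Omega_{k+1}$. At this point,
\[
N(\Omega_{k+1}-\Omega_k)\le\E\log\langle U(g^a_{k+1}\cdot\sigma)\rangle_k .
\]
Maximality in $t$ gives $(1-\E\langle R_{12}\rangle_{k+1})/2\le\chi/2$, that is, $\E\langle R_{12}\rangle_{k+1}\ge(1-n)q$.

Maximality in $x_p$ gives $x_p=1+O(N^{-1/4})$. It also shows that, at distance $b\le1/2$ from $x_p$, the convex function $F_{k+1}$ exceeds its tangent by at most $b^2$. In particular $\partial_{x_p}^2F_{k+1}\le2$, which bounds the thermal fluctuations of $\mathcal G_p$. The free energy before averaging is convex in $x_p$ and fluctuates by $O(1/N)$. Taking $b=N^{-1/2}$ shows that its derivative fluctuates by $O(N^{-1/2})$ in $L^1$. Together these give
\[
\E\big\langle|\mathcal G_p-\E\langle\mathcal G_p\rangle_{k+1}|\big\rangle_{k+1}=O(N^{1/8}).
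\]
The same bound holds with the outer bracket replaced by $\langle\cdot\rangle_k$, because the two Gibbs measures have bounded relative densities.

Since $N^{1/8}=o(N^{3/8})$, Gaussian integration by parts has two consequences. First, the overlaps under $\E\langle\cdot\rangle_k$ asymptotically satisfy the Ghirlanda--Guerra identities for all powers $p$. Second, the case $p=1$ gives $\E\langle R_{12}\rangle_k=\E\langle R_{12}\rangle_{k+1}+o(1)$.

Pass to a subsequence along which the overlap array converges in law. By \cite[Theorems 2.13, 2.14, 2.16 and 2.17]{Pa}, an overlap array satisfying these identities is nonnegative, and its off-diagonal law is determined by the law of $R_{12}$. It is the limit of the arrays of any finite Ruelle cascades whose overlap laws converge to that law. Let $Q$ be the quantile function of the limiting $R_{12}$. Then
\[
Q=0\ \text{ on }(0,n),\qquad\int_n^1(Q-q)\ge0 .
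\]
By polynomial approximation of the logarithm, $\E\log\langle U\rangle_k$ is continuous in the law of the array. It therefore suffices to bound its cascade value $\mathcal V(Q)$ for step functions $Q$ with these two properties, which are preserved when $Q$ is rounded up on $(n,1)$.

We recall the standard formulas \cite[chapter 14]{Ta}. Let $\zeta$ be the distribution function with quantile function $Q$. Then $\mathcal V(Q)=f(0,0)$, where
\[
\partial_tf=-\tfrac12\big(\partial_x^2f+\zeta(t)(\partial_xf)^2\big),\qquad f(1,\cdot)=\log U .
\]
The derivative of $\mathcal V$ in the direction $\dot Q$ is $-\frac12\int_0^1\dot Q(\omega)D(Q(\omega))\,d\omega$. Here $D(t)=\E[\partial_xf(t,X_t)^2]$, with $dX=\zeta\,\partial_xf\,dt+dB$ and $X_0=0$. The process $\partial_xf(t,X_t)$ is a martingale, so $D$ is nonnegative and nondecreasing.

On the segment from $q\one_{(n,1)}$ to $Q$, the direction $Q-q$ is nondecreasing on $(n,1)$ and has nonnegative integral. Chebyshev's integral inequality shows that the derivative is nonpositive. Thus $\mathcal V(Q)\le\mathcal V(q\one_{(n,1)})$, which is the right side of \eqref{incr}. \qed

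\section{Inequalities for the RS solution}

\subsection{Elementary estimates}

\begin{lemma}\label{elem}
\begin{enumerate}
\item[(a)] $\kappa^2\le\frac43K$ on $\R$.
\item[(b)] $\E\kappa(y)\le2\,\E K(y)$ for all $n\in[0,1]$ and $r>0$.
\item[(c)] Let $X$ have density $\cosh(x)w(x)$, where $w$ is even and nonincreasing in $|x|$. Put $A=\E H(X)/\E V(X)$ and $B=\E V(X)^2/\E V(X)$. Then $1/2\le B\le1$ and $A\le1.3-0.6B$. In particular, $A\le1$ and $AB\le0.7$.
\end{enumerate}
\end{lemma}

Part (c) applies to $X=h$, because $n\le1$.

\begin{proof}
(a) For $x\in\R$, put $d=\ell+x$ and $w=1-\kappa$. These are the mean and variance of $N(x,1)$ conditioned to be positive. It is classical that $0<\kappa<1$ and $\kappa'<0$ \cite{Sa}. With $\zeta=d^2/w-1$, differentiation of $\kappa=\ell d$ and of the definitions gives
\[
d'=w,\qquad K'=-\ell w,\qquad \kappa'=-\ell w\zeta,\qquad \zeta'=d\,(2w-\kappa\zeta)/w .
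\]
In particular $\zeta>0$ and $(\kappa^2)'=2\kappa\zeta K'$. Both $\kappa$ and $K$ vanish at $+\infty$, so it suffices to prove $\kappa\zeta\le2/3$.

At $-\infty$ the rescaled conditioned law becomes exponential, so $\zeta\to0$. At $+\infty$ we also have $\kappa\zeta\to0$. At a critical point of $\kappa\zeta$, the formulas give $w\zeta^2=(1+\zeta)(2w-\kappa\zeta)$, that is,
\[
\kappa=\frac{2+2\zeta-\zeta^2}{2+3\zeta}.
\]
There $\kappa\zeta\le2/3$ is equivalent to $3\zeta^2(2-\zeta)\le4$. The left side is at most $32/9$ for $\zeta>0$.

(b) We have $(2K-\kappa)'=\ell w(\zeta-2)$. Where $\zeta=2$, the derivative $\zeta'$ has the sign of the increasing function $1-2\kappa$. Hence $\zeta-2$ changes sign only once, from negative to positive. Since $2K-\kappa$ vanishes at $+\infty$, it is first positive and then negative. The factor $\Phi^{n-1}$ is nonincreasing, so it suffices to treat $n=1$.

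Let $Y_t=B_t/\sqrt{1-t}$ for a Brownian motion $B$. After an odd term is dropped, the claim for $n=1$ reads $-\E(\Phi\log\Phi)(Y_q)\ge\E(\gamma\ell)(Y_q)$. A Gaussian integral gives
\[
\E(\gamma\ell)(Y_t)=\sqrt{(1-t)/2\pi}\ \E\ell(\sqrt t\,W),
\]
and the last expectation increases with $t$ because $\ell$ is convex. The martingale $\Phi(Y_t)$ ends in $\{0,1\}$, so It\^o's formula yields
\[
-\E(\Phi\log\Phi)(Y_q)=\int_q^1\frac{\E(\gamma\ell)(Y_t)}{2(1-t)}\,dt\ge\E(\gamma\ell)(Y_q).
\]

(c) Regard $H$ as a function of $V\in(0,1]$. It vanishes at $V=0$, and
\[
\frac{dH}{dV}=\frac{x}{2\tanh x}=\frac12\int_0^1\frac{du}{1-u^2+u^2V}
\]
is convex in $V$. Hence $H/V$ is convex in $V$. The function $H/V+0.6V-1.3$ equals $\log2-0.7<0$ at $V=1$ and diverges as $V\to0$. As $|x|$ grows it therefore changes sign once, from negative to positive. So does $1/2-V$.

Both functions integrate to zero against $\operatorname{sech}x\,dx$. Indeed, $\int\operatorname{sech}^3=\frac12\int\operatorname{sech}$, and two integrations by parts give $\int H\cosh=\int\operatorname{sech}$. Against $w(x)\operatorname{sech}x\,dx$, both integrals are consequently nonpositive. This is the claim.
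\end{proof}

In the rest of the appendices, $(n,r,\alpha)$ is a zero-entropy saddle point.

\subsection{Absence of a fixed point below $q$}

Let $(h_t)_{t\le r}$ be Brownian motion reweighted by $\cosh^nh_r$. Let $(z_t)_{t\le q}$ be Brownian motion reweighted by $\Phi^n(z_q/\sqrt v)$. Their endpoints are distributed as $h$ and $z$. Define
\[
m_t=\E[\tanh h_r\mid h_t],\qquad u_t=\E[\ell(z_q/\sqrt v)/\sqrt v\mid z_t],\qquad \sq(t)=\E m_t^2,\qquad\sr(t)=\alpha\,\E u_t^2 .
\]
Then $\sq(0)=0$, $\sq(r)=q$, $\sr(0)>0$ and $\sr(q)=r$. Let $\beta_t$ be the derivative of $m_t$ with respect to $h_t$, and let $-\kappa_t$ be that of $u_t$ with respect to $z_t$. The formulas of Girsanov and It\^o give, with Brownian motions $B$ and $B'$,
\begin{equation}\label{sde}
dh=nm\,dt+dB,\quad dm=\beta_t\,dB,\qquad dz=nu\,dt+dB',\quad du=-\kappa_t\,dB'.
\end{equation}
They also give $d\kappa_t=n\kappa_t^2\,dt+d(\text{martingale})$. Moreover,
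\[
\beta_t=\E[V(h_r)\mid h_t]+n\operatorname{Var}(m_r\mid h_t)\in(0,1],\qquad 0\le\kappa_t\le1/v,\qquad\kappa_q=\kappa(y)/v .
\]
Here $\kappa_t\ge0$ because Gaussian convolution preserves concavity and log-concavity. Both $\sq$ and $\sr$ are strictly increasing.

\begin{lemma}\label{nofix}
$\sq(\sr(t))>t$ for $0\le t<q$.
\end{lemma}

\begin{proof}
Let $A,B$ be as in Lemma \ref{elem}(c) for $X=h$. Put $\ep=1-B\in[0,1/2]$ and $x=n(q-t)/v$. Then $4A\le2.8+2.4\ep$.

Let $k(t)=\alpha\E\kappa_t$. We have $\sr'=\alpha\E\kappa_t^2$ and $k'=n\sr'$. By It\^o's formula and Cauchy--Schwarz,
\[
(\E\kappa_t^2)'\ge2n\,\E\kappa_t^3\ge2n(\E\kappa_t^2)^2/\E\kappa_t .
\]
Hence $\sr'/k^2$ is nondecreasing. Integrate it over $[t,q]$, using $k(t)=k(q)-n(r-\sr(t))$, to obtain
\[
\frac1{r-\sr(t)}\ge\frac1{(q-t)\sr'(q)}+\frac n{k(q)} .
\]
Parts (a) and (b) of Lemma \ref{elem}, with $s=0$, give $\sr'(q)\le4A/(3v)$ and $k(q)\le2A$. Thus
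\begin{equation}\label{rside}
r-\sr(t)\le\frac{q-t}v\cdot\frac{4A}{3+2x}.
\end{equation}

At time $\sq^{-1}(t)$ we have $\E\beta=v(1+x)$. Let $\bar V$ be the conditional mean of $V(h_r)$ at that time. Since $0\le\bar V\le\beta\le1$, we have $\beta^2\le\beta$ and $\beta^2\le\bar V^2+2(\beta-\bar V)$. So $\sq'=\E\beta^2\le v\min(1+x,B+2x)$, and
\begin{equation}\label{qside}
r-\sq^{-1}(t)\ge\frac{q-t}v\cdot\frac{I(x)}x,\qquad I(x)=\int_0^x\frac{dx'}{\min(1+x',B+2x')} .
\end{equation}
For $x=0$ we read $I(x)/x$ as $1/B$. It remains to check that $I(x)/x>4A/(3+2x)$. At $x=0$ this follows from $4AB\le2.8$.

For $0<x\le\ep$, Jensen's inequality gives $I(x)/x>1/(B+x)$. The inequality $4A(B+x)\le3+2x$ is linear in $x$, and it holds at $x=0$ and at $x=\ep$.

For $x>\ep$, we have $I(x)=\log(1+x)-\frac12\log(1-\ep^2)$. Put $\omega=x/(3+2x)$. The series of $\log(1+x)=\log\frac{1+\omega}{1-2\omega}$ in $\omega$ has positive coefficients, so
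\[
I(x)-4A\omega\ge3\omega+\tfrac32\omega^2+3\omega^3+\tfrac12\ep^2-(2.8+2.4\ep)\omega\ge\omega(0.2-1.38\,\omega+3\omega^2).
\]
The second inequality minimizes over $\ep$. The last quadratic has negative discriminant and is therefore positive.
\end{proof}

\subsection{Comparison of the potentials above $q$}

Given $y$, let $X$ have the law of $W-\ell(y)$ conditioned on $W\ge-y$. It is centered and has variance at most $1$. Its density with respect to $\gamma$ is
\[
L_y(x)=\one_{x+\ell(y)+y\ge0}\ e^{-\ell(y)x-\ell(y)^2/2}/\Phi(y),
\]
and $\log\|L_y\|_\infty=O(1+y^2)$. For $\lambda\in[0,1]$, let $L_{y,\lambda}$ be the density of $\sqrt\lambda X+\sqrt{1-\lambda}\,W'$ with respect to $\gamma$. Put
\[
\Psi_y(\lambda)=\int L_{y,\lambda}\log L_{y,\lambda}\,d\gamma,\qquad\Psi=\E\Psi_y,\qquad J_a(t)=\max_{0\le\lambda\le1}\Big\{\frac{t\lambda}2-a\Psi(\lambda)\Big\}.
\]
Given $h$, let $S=\pm1$ have mean $\tanh h$, and put $\mathcal H(t)=\E H(h+tS/v+\sqrt{t/v}\,W)$. This is the entropy of $S$ given $h$ and a Gaussian observation with signal-to-noise ratio $t/v$.

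\begin{lemma}\label{pot}
The function $\Psi$ is nonnegative, continuous and strictly convex, with $\Psi(0)=0$. For all $t\ge0$,
\[
t/2-\mathcal H(0)+\mathcal H(t)\le J_\alpha(t).
\]
\end{lemma}

\begin{proof}
Fix $y$, condition a Brownian motion $B$ on $B_1\ge-y$, and let $Y_\lambda=(y+B_\lambda)/\sqrt{1-\lambda}$. The drift of $B$ is the martingale $U_\lambda=\ell(Y_\lambda)/\sqrt{1-\lambda}$, whose diffusion coefficient is $-\kappa(Y_\lambda)/(1-\lambda)$. The variable $(B_\lambda-\lambda\ell(y))/\sqrt\lambda$ has density $L_{y,\lambda}$. Therefore
\[
\Psi_y(\lambda)=\E\log\frac{\Phi(Y_\lambda)}{\Phi(y)}-\frac{\lambda\ell(y)^2}2=\frac12\int_0^\lambda\big(\E U_t^2-\ell(y)^2\big)dt .
\]
This gives $\Psi_y(1)=K(y)$ and $\Psi_y''=\E\kappa(Y_\lambda)^2/(2(1-\lambda)^2)$, which prove the first assertion. It also gives
\[
\Theta(\lambda):=\Psi_y(1)-\Psi_y(\lambda)-(1-\lambda)\Psi_y'(\lambda)=\E K(Y_\lambda).
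\]
By Lemma \ref{elem}(a), $\Theta'=-(1-\lambda)\Psi_y''\ge-\frac23\Theta/(1-\lambda)$. Hence $\Theta\ge(1-\lambda)^{2/3}K(y)$. Now $\Theta/(1-\lambda)^2$ is the derivative of $(\Psi_y(1)-\Psi_y(\lambda))/(1-\lambda)$. Integrate, average over $y$, and use $\alpha\E K(y)=\mathcal H(0)$ to obtain
\begin{equation}\label{psib}
\alpha\Psi(1-b^3)\le\mathcal H(0)\,(1-3b^2+2b^3),\qquad0\le b\le1 .
\end{equation}

The field $h+tS/v+\sqrt{t/v}\,W$ has density $\cosh(x)w_t(x)$, where $w_t$ is proportional to a Gaussian convolution of $w_0$. Thus $w_t$ is even and unimodal, and Lemma \ref{elem}(c) applies. The standard derivative formulas for a Gaussian channel \cite{GWSV} give $\mathcal H'=-\E V/(2v)$ and $\mathcal H''=\E V^2/(2v^2)$, with $V$ evaluated at this field. So $\mathcal H\mathcal H''\le1.4\,\mathcal H'^2$, and $\mathcal H^{-1/2}$ is convex. Since $\mathcal H'(0)=-1/2$,
\[
\mathcal H(t)\le b^2\mathcal H(0),\qquad b=\big(1+t/(4\mathcal H(0))\big)^{-1}.
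\]
For this $b$ we have $\mathcal H(t)+tb^3/2\le\mathcal H(0)(3b^2-2b^3)$. Combine this with \eqref{psib}, and take $\lambda=1-b^3$ in the definition of $J_\alpha$.
\end{proof}

\section{Derivation of the lower bound}

We construct a law on $G$ with relative entropy about $-N\phi$, under which an approximate solution exists. Conditioning on an iteration follows Bolthausen \cite{Bo} and Ding and Sun \cite{DS}. Planting around the resulting state is related to \cite{Hu}, and the use of martingale increments to \cite{Mon}.

\subsection{Planting a solution at no exponential cost}

Take $N$ independent copies $h_i$ of $h$. Sort them, and split the coordinates into consecutive blocks of size about $\sqrt N$. In each block, fix the number of plus signs to be an integer nearest to $\sum(1+\tanh h_i)/2$. Let $S\in\{\pm1\}^N$ be uniform subject to these conditions, with mean $\bar m$.

Then $\sum_i(\bar m_i-\tanh h_i)^2=o(N)$, and the covariance of $S$ is at most twice the identity. The number $|S-\bar m|^2=N-|\bar m|^2$ does not depend on $S$, and it equals $(v+o(1))N$ in probability. Put $x=(S-\bar m)/|S-\bar m|$, choosing any fixed unit vector if the denominator vanishes. Permutations within blocks act transitively on the possible values of $x$.

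Take independent copies $y_\mu$ of $y$. Given all of the above, let $\widetilde G$ have independent rows $\tilde g_\mu$ with densities $L_{y_\mu}(\tilde g_\mu\cdot x)$ relative to the standard Gaussian law.

\begin{lemma}\label{quiet}
The law of $\widetilde G$ given $(h_i)$ and $(y_\mu)$ has expected relative entropy $o(N)$ with respect to the standard Gaussian law.
\end{lemma}

\begin{proof}
The argument is of the type used for inference problems in \cite{BKMMZ,Mo2}. Averaged over $(y_\mu)$, the relative entropy is at most $M\Psi(1)$. We may therefore fix deterministic fields $(h_i)$ whose empirical law converges to that of $h$.

Add the observation $Y_t=Ntx+\sqrt NB_t$, where $B$ is a Brownian motion in $\R^N$. With $x'$ an independent copy of $x$, put
\[
\mathcal L_{k,t}=\log\E_{x'}\Big[e^{x'\cdot Y_t-Nt/2}\prod_{\mu\le k}L_{y_\mu}(\tilde g_\mu\cdot x')\Big],\qquad D_k(t)=\frac1N\E\mathcal L_{k,t}.
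\]
We must show that $D_M(0)\to0$.

\emph{Initial condition.} $ND_0(t)$ equals $Nt/2$ minus the mutual information between $S$ and $Y_t$. By Stirling's formula, $S$ has entropy $N\mathcal H(0)+o(N)$. Its entropy given $Y_t$ is at most the sum of the entropies of $S_i$ given $(Y_t)_i$, which is $N\mathcal H(t)+o(N)$. Lemma \ref{pot} gives
\begin{equation}\label{init}
D_0(t)\le J_\alpha(t)+o(1),
\end{equation}
uniformly for bounded $t$.

\emph{Concentration of the overlap.} Let $\langle\cdot\rangle$ be the posterior average for the parameters $(k,t)$. Put $\hat x_t=\langle x\rangle$ and $\lambda_k(t)=\E|\hat x_t|^2$. The process $\hat x_t$ is a martingale, and
\[
d\mathcal L_{k,t}=\tfrac N2|\hat x_t|^2dt+\sqrt N\,\hat x_t\cdot d\widehat B_t ,
\]
where $\widehat B$ is the innovation Brownian motion. Thus $D_k'=\lambda_k/2$, and $D_k$ is convex.

For bounded $t$, $\operatorname{Var}\mathcal L_{k,t}=O(N)$. To see this, condition on $x$, which by transitivity does not change the law of $\mathcal L_{k,t}$. The Gaussian Poincar\'e inequality bounds the contribution of $B_t$ by $Nt$. Adding a row $g$ changes $\mathcal L$ by $\log F(g)$, where $F(g)=\langle L_y(g\cdot x)\rangle$. This change has second moment $\E\int F\log^2F\,d\gamma^{\otimes N}\le1+\E\log^2\|L_y\|_\infty$. The Efron--Stein inequality gives the claim.

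Fix $\delta>0$, and suppose that $\lambda_k(t+\delta)-\lambda_k(t)\le\omega\le1$. Then $\E|\hat x_{t'}-\hat x_t|^2\le\omega$ for $t'\in[t,t+\delta]$. The concentration of $\mathcal L_{k,t+\delta}-\mathcal L_{k,t}$ implies
\[
\E\big||\hat x_t|^2-\lambda_k(t)\big|\le3\sqrt\omega+o(1).
\]
Let $\Gamma$ be the posterior covariance at time $t$. The increment $Y_{t+\delta}-Y_t$ measures the component of $x$ along the top eigenvector of $\Gamma$ with error variance $1/(N\delta)$. Hence $\E\|\Gamma\|\le\omega+1/(N\delta)$. For independent posterior samples $x^1,x^2$, both $x^1\cdot x^2$ and $x^1\cdot\hat x_t$ have posterior mean $|\hat x_t|^2$ and variance at most $3\|\Gamma\|$.

\emph{Adding a row.} We have $N(D_{k+1}-D_k)=\E\int F\log F\,d\gamma^{\otimes N}$. For each $y$, convexity shows that the integral lies in $[0,K(y)]$. Let $c_y(\rho)$ be the expectation of $L_y(W_1)L_y(W_2)$ for standard normal variables with correlation $\rho$; it is continuous on $[-1,1]$. Put $F_0(g)=L_{y,|\hat x_t|^2}(g\cdot\hat x_t/|\hat x_t|)$, with $F_0=1$ if $\hat x_t=0$. Then
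\[
\int(F-F_0)^2d\gamma^{\otimes N}=\langle c_y(x^1\cdot x^2)\rangle-2\langle c_y(x^1\cdot\hat x_t)\rangle+c_y(|\hat x_t|^2).
\]
Both $F$ and $F_0$ are bounded by $\|L_y\|_\infty$. The preceding estimates and dominated convergence in $y$ give
\begin{equation}\label{addrow}
N\big(D_{k+1}(t)-D_k(t)\big)\le\Psi(\lambda_k(t))+o_\omega(1)+o(1).
\end{equation}
This holds uniformly in $k$ and bounded $t$, and $o_\omega(1)$ depends only on $\omega$ and vanishes as $\omega\to0$.

\emph{Comparison.} Fix a small $\ep>0$. Let $a_k=\alpha+\ep-k/N$ and
\[
\Omega_k=\max_{t\ge0}\{D_k(t)-J_{a_k}(t)-\ep t\}.
\]
All maximizers lie in $[0,C/\ep]$. The maximizer $\lambda(a,t)=2J_a'(t)$ in the definition of $J_a$ is continuous for $a\ge\ep/2$, and $\lambda(a,0)=0$. Choose $\delta$ so that, in the relevant compact range, it varies by at most $\ep$ when $t$ varies by $2\delta$.

Let $t$ be a maximizer for $\Omega_{k+1}$, and put $\lambda_*=\lambda(a_{k+1},t)$. Since $0\le D_{k+1}-D_k\le C/N$,
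\[
D_k(t')-D_k(t)-\tfrac12\lambda_*(t'-t)\le2\ep|t'-t|+C/N\qquad(t'\ge0,\ |t'-t|\le2\delta).
\]
By convexity, $\lambda_k(t)\ge\lambda_*-4\ep-o(1)$ if $t\ge\delta$. The same holds if $t<\delta$, because then $\lambda_*\le\ep$. Taking $t'=t+2\delta$ now gives $\lambda_k(t+\delta)\le\lambda_*+12\ep+o(1)$. So \eqref{addrow} applies with $\omega=17\ep$.

On the other hand, $N(J_{a_{k+1}}(t)-J_{a_k}(t))\ge\Psi(\lambda(a_k,t))=\Psi(\lambda_*)+o(1)$. Therefore $N(\Omega_{k+1}-\Omega_k)\le o_\ep(1)+o(1)$, uniformly in $k$. By \eqref{init}, $\Omega_0\le\ep\Psi(1)+o(1)$. Since $D_M(0)\le\Omega_M$, letting $\ep\to0$ completes the proof.
\end{proof}

\subsection{Construction of the tilted patterns}

Put $q_0=r_0=0$, $r_j=\sr(q_{j-1})$ and $q_j=\sq(r_j)$. By Lemma \ref{nofix}, $q_j\uparrow q$ and $r_j\uparrow r$ strictly. Let $a_j=\sqrt{q_j-q_{j-1}}$ and $b_j=\sqrt{r_j-r_{j-1}}$, and fix a large integer $k$.

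Take $N$ independent copies of the process $(h_t)$ and $M$ of the process $(z_t)$. Regard $h_t,m_t$ as vectors in $\R^N$, and $z_t,u_t$ as vectors in $\R^M$. From the endpoints $h_r$ and $y=z_q/\sqrt v$, construct $S$, $x$ and $\widetilde G$ as in section C.1. Call this the \emph{tilted law}. Under the \emph{reference law}, $h$ and $z$ are standard Brownian motions and $\widetilde G$ is an independent standard Gaussian matrix; $m_t$ and $u_t$ remain the same functions of $h_t$ and $z_t$.

For $1\le j\le k$, with the convention $u_{q_{-1}}=0$, define
\[
\xi_j=\frac{h_{r_j}-h_{r_{j-1}}}{b_j\sqrt N},\quad
e_j=\frac{m_{r_j}-m_{r_{j-1}}}{a_j\sqrt N},\quad
\zeta_j=\frac{z_{q_j}-z_{q_{j-1}}}{a_j\sqrt N},\quad
f_j=\frac{u_{q_{j-1}}-u_{q_{j-2}}}{b_j\sqrt N}.
\]
Under the tilted law, $(e_j)$ and $(f_j)$ are asymptotically orthonormal, because they are martingale increments. Replace them by their Gram--Schmidt orthonormalizations, which changes them by $o(1)$ in probability. Let $P_j$ and $\Pi_j$ project onto the orthogonal complements of $e_1,\dots,e_j$ and of $f_1,\dots,f_j$, respectively. Set
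\begin{equation}\label{G}
G=\sqrt N\sum_{j\le k}\Big(f_j(P_{j-1}\xi_j)^{\mathsf T}+(\Pi_j\zeta_j)e_j^{\mathsf T}\Big)+\Pi_k\widetilde GP_k .
\end{equation}
The vector $f_j$ depends only on $\zeta_1,\dots,\zeta_{j-1}$, and $e_j$ only on $\xi_1,\dots,\xi_j$. Under the reference law, \eqref{G} is thus the usual exposure of a standard Gaussian matrix through the successive queries $G^{\mathsf T}f_1,Ge_1,G^{\mathsf T}f_2,\ldots$. The $k^2$ unused coordinates
\begin{equation}\label{unused}
\sqrt N\,\xi_j\cdot e_i\quad(i<j),\qquad\sqrt N\,\zeta_j\cdot f_i\quad(i\le j)
\end{equation}
are then independent standard normal variables, independent of $G$.

Under the tilted law, \eqref{sde} and the law of large numbers give
\begin{equation}\label{inner}
\xi_j\cdot e_i\to nb_ja_i\quad(i<j),\qquad\zeta_j\cdot f_i\to na_jb_i\quad(i\le j).
\end{equation}

\emph{Relative entropy.} By \eqref{inner}, the vector \eqref{unused} has squared norm $(n^2q_kr_k+o(1))N$ in probability. Its relative entropy is therefore at least $(n^2q_kr_k/2-o(1))N$.

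Let $I_h$ and $I_z$ be the relative entropies of one copy of $(h_t)$ and of $(z_t)$ with respect to Brownian motion. From their densities, \eqref{ibp} and \eqref{saddle},
\begin{equation}\label{cost}
I_h+\alpha I_z-n^2qr/2=ns-\phi=-\phi .
\end{equation}
By \eqref{sde}, the left side also equals $\frac{n^2}2\big(\int_0^r\sq+\int_0^q\sr-qr\big)=\frac{n^2}2\int_0^q(\sr-\sq^{-1})$. Lemma \ref{nofix} therefore shows that $\phi<0$ for $n>0$.

By Lemma \ref{quiet}, the relative entropy of $(h,z,\widetilde G)$ is $N(I_h+\alpha I_z)+o(N)$. Relative entropy decreases under maps and is superadditive with respect to a product reference measure. So the tilted law of $G$ has relative entropy at most
\begin{equation}\label{KL}
N\big(-\phi+n^2(qr-q_kr_k)/2\big)+o(N).
\end{equation}

\emph{An approximate solution.} Let $\sigma=S/\sqrt N=m_r/\sqrt N+\sqrt v\,x+o(1)$. By the covariance bound for $S$, the vector $x$ is asymptotically orthogonal to every $\xi_j$ and $e_j$. Hence $e_j\cdot\sigma\to a_j$. By \eqref{sde} and the identity $\E\beta_t=v+n(q-\sq(t))$,
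\[
\xi_j\cdot P_{j-1}\sigma\to\frac1{b_j}\int_{r_{j-1}}^{r_j}\big(\E\beta_t+n(\sq(t)-q_{j-1})\big)dt=b_j\big(v+n(q-q_{j-1})\big).
\]
By \eqref{inner},
\[
\sum_ja_j\Pi_j\zeta_j=z_{q_k}/\sqrt N-n\sum_jb_j(q_k-q_{j-1})f_j+o(1).
\]
Up to an error of norm $o(\sqrt N)$, the first term of \eqref{G} therefore maps $\sigma$ to
\[
z_{q_k}+\big(v+n(q-q_k)\big)u_{q_{k-1}} .
\]

For the last term, $|P_k\sigma-\sqrt v\,x|^2\to q-q_k$, and $\|\widetilde G\|\le C\sqrt N$ with probability tending to one. Given the processes, $X=\widetilde Gx$ has independent centered coordinates of variance at most $1$. So $\Pi_kX=X+o(\sqrt N)$. Altogether, with probability tending to one,
\[
\big|G\sigma-\sqrt v\,(y+\ell(y)+X)\big|\le o_k(1)\sqrt N ,
\]
where $o_k(1)\to0$ as $k\to\infty$. Every coordinate of $y+\ell(y)+X$ is nonnegative.

\emph{From approximate to exact solutions.} Fix $\ep>0$ and let $j=\lceil\ep N\rceil$. Let $\mathcal E$ be the event that some $\sigma$ has at most $j$ stabilities below $-\ep$. For large $k$, its tilted probability tends to one. The entropy inequality and \eqref{KL}, followed by $k\to\infty$, give $\liminf N^{-1}\log\P(\mathcal E)\ge\phi$.

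Finally, take a union bound over the $j$ exceptional patterns, apply \eqref{shift} to each remaining pattern in turn, and use \eqref{half}:
\[
\P(\mathcal E)\le\binom Mj\,(2\Phi(\ep))^{M}\,2^{j}\,p_M .
\]
Letting $\ep\to0$ proves Proposition \ref{lower}. \qed

\end{document}
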